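# When Can a Noise-Free Procedure Beat the $n^{-1/2}$ Rate against Membership Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference attacks (MIAs) try to decide whether a record belongs to a training set. Unlike differential privacy, security against MIAs does not require noise: several deterministic functions of the empirical distribution limit every attack to an advantage of order $n^{-1/2}$. Randomized procedures reach the order $1/n$. This article determines when that gap is unavoidable. We consider estimating, to a fixed accuracy, the probabilities of all sets in a VC class. We prove that the smallest worst-case advantage among deterministic functions of the empirical distribution is $\Theta(1/n)$ if the class has finite Littlestone dimension, and $\Theta(n^{-1/2})$ otherwise. Noise can therefore be removed at no cost in rate exactly when the class admits a differentially private release. For the median, we also find the optimal constant, which is attained by an order statistic.

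## 1 Introduction

A statistic computed from sensitive data may reveal which individuals contributed to it (Homer et al., 2008; Shokri et al., 2017). The usual defense is differential privacy (DP), which requires randomization (Dwork et al., 2006). Many published statistics, however, are deterministic and do not depend on the order of the records.

Aubinais, Gassiat and Piantanida (2023) showed that such statistics can still be secure. They identified the divergence that governs the best MIA, and bounded it for functions of the empirical distribution $\hat P_n$. For empirical means and for discrete data, their bounds have order $n^{-1/2}$, with constants that depend on the data distribution. They also exhibit a distribution with a faster rate. A data holder does not know the distribution, though, and needs a guarantee that holds for all of them.

This suggests a question: **is $n^{-1/2}$ the best distribution-free rate for a useful deterministic function of $\hat P_n$?** Neither restriction matters much alone. A procedure that reads $m$ randomly chosen records allows an advantage of at most $m/n$, and so does one that reads the first $m$ records. A deterministic function of $\hat P_n$ can do neither. We show that the cost of imposing both restrictions is decided by the **Littlestone dimension** of the quantities to be estimated.

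### 1.1 Contributions

- **A Dichotomy of Rates:** For every nontrivial VC class, the optimal advantage of a deterministic function of $\hat P_n$ is $\Theta(1/n)$ or $\Theta(n^{-1/2})$, according to whether the Littlestone dimension is finite or infinite (Theorem 4). No logarithmic factor is lost in either case.

- **The Exact Cost for the Median:** Among deterministic functions of $\hat P_n$ that locate the median up to a quantile error $\alpha$, the optimal advantage is asymptotic to $\sqrt{(1-4\alpha^2)/(2\pi n)}$ (Theorem 7).

- **Dithering without Noise:** The last binary digits of a count can replace the random numbers in randomized rounding, however the counts are correlated (Proposition 8). For a fixed number of proportions, this gives the advantage $\Theta(1/(\alpha n))$ at accuracy $\alpha$, which is optimal even among randomized procedures.

### 1.2 Related Works

**Noise-Free Privacy.** Privacy arising from the randomness of the data was formalized by Bhaskar et al. (2011) and Bassily et al. (2013). Sankararaman et al. (2009) and Azize and Basu (2025) study the leakage of exact means. Besides Aubinais et al. (2023), the closest work is Liu et al. (2018), who obtain the order $n^{-1/2}$ for histograms, majority votes and a large family of voting rules. For general VC classes, the compression bound of Steinke and Zakynthinou (2020) yields $O(\sqrt{\log n/n})$. We know of no earlier minimax result over all noise-free symmetric procedures, and of no earlier such estimator with worst-case advantage $O(1/n)$, even for one proportion.

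**Littlestone Dimension.** Finite Littlestone dimension characterizes private learning (Alon et al., 2019; Bun et al., 2020) and private release (Bousquet et al., 2020; Ghazi et al., 2021). Our use of Ramsey's theorem follows Alon et al. (2019). Their obstruction applies to randomized algorithms, whereas ours disappears under randomization. Lemma 11 adapts the irreducibility technique of Ghazi et al. (2021) and Lyu (2025).

**Derandomization.** Canonne et al. (2025) and Hopkins and Moran (2025) study how few random bits DP needs. Taking random bits from the input is an idea used by Goldreich and Wigderson (2002). Hashing a small family of high-entropy sources with one fixed function is standard (Trevisan and Vadhan, 2000). Bit reversal goes back to van der Corput (1935) and underlies ordered dithering. Güntürk and Li (2023) study the related problem of approximation by Bernstein polynomials with one-bit coefficients.

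## 2 Background and Problem Setup

Let $z_0,z_1,\dots,z_n$ be i.i.d. with distribution $P$ on $\mathcal Z$, and let $\hat P_n=\frac1n\sum_{j=1}^n\delta_{z_j}$. Let $U$ be drawn uniformly from $z_1,\dots,z_n$. The advantage of the best attack against an output $Y$ is
$$
\Delta(Y)=\big\|\mathbb P_{(Y,U)}-\mathbb P_{(Y,z_0)}\big\|_{TV}
=\sup_{0\le\phi\le1}\mathbb E\big[(\hat P_n-P)\,\phi(Y,\cdot)\big].\tag{1}
$$
Applying a function to $Y$ cannot increase it. For a procedure $\mathcal A$ with output $\hat\theta_n$, we write $\Delta_n(P,\mathcal A)=\Delta(\hat\theta_n)$.

This is the quantity $\Delta_{\nu,\lambda,n}$ of Aubinais et al. (2023) in the balanced case $\nu=\lambda(1-\nu)$. For other weights, their quantity has the form $\sup_B[Q(B)-\kappa Q'(B)]$, where $\kappa\ge1$ and $Q,Q'$ are the two laws in (1). Thus $1-\Delta_n$ is their membership inference security for the least favorable $(\nu,\lambda)$.

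**Definition 1 (Plug-in procedure).** A procedure is *plug-in* if $\hat\theta_n=G(\hat P_n)$ for a deterministic map $G$.

At a given sample size, these are exactly the deterministic symmetric procedures.

Let $\mathcal H$ be a class of subsets of $\mathcal Z$. We take $\mathcal Z$ and $\mathcal H$ countable to avoid measurability questions. Outputs lie in $[0,1]^{\mathcal H}$, and $\|\theta-P\|_{\mathcal H}=\sup_{h\in\mathcal H}|\theta(h)-P(h)|$. The class is *nontrivial* if it contains a set other than $\emptyset$ and $\mathcal Z$.

**Definition 2 (Optimal advantage).** Let $0<\alpha<1/2$. A procedure is *$\alpha$-accurate* if $\mathbb P(\|\hat\theta_n-P\|_{\mathcal H}\le\alpha)\ge2/3$ for every $P$. We denote by $\Delta_n^{\rm all}(\mathcal H,\alpha)$ the infimum of $\sup_P\Delta_n(P,\mathcal A)$ over $\alpha$-accurate procedures. The same infimum over plug-in procedures is $\Delta_n^{\rm plug}(\mathcal H,\alpha)$.

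The Littlestone dimension $\operatorname{Ldim}$ of a class is the largest depth of a complete binary tree of membership questions in which every branch is realized by a member of the class. We set $\operatorname{Ldim}(\emptyset)=-1$. It is at least the VC dimension.

Throughout, $d=\max(1,\operatorname{VC}(\mathcal H))$ is finite, and $C,c>0$ are universal constants that may change between lines. Subscripts indicate dependence on parameters. We use three classical facts.

- **(F1)** The class $\mathcal H$ has at most $(N+1)^d$ traces on $N$ points, and $(\mathbb E\|\hat P_n-P\|_{\mathcal H}^3)^{1/3}\le C\sqrt{d/n}$. See Vershynin (2018, Chapter 8). The third moment follows from the first by the bounded differences inequality.

- **(F2)** $\operatorname{Ldim}$ is the optimal mistake bound in online learning. If a nonempty class of finite dimension is split according to the label of one point, at most one part keeps the full dimension (Littlestone, 1988).

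- **(F3)** $\operatorname{Ldim}(\mathcal H)=\infty$ if and only if, for every $K$, there are $x_1,\dots,x_K\in\mathcal Z$ and $h_1,\dots,h_K\in\mathcal H$ with $x_i\in h_j\iff i\le j$ (Shelah's theorem; see Alon et al., 2019). In particular, if $\mathcal H$ has finite dimension, so does the dual class $\{h\mapsto1\{z\in h\}:z\in\mathcal Z\}$.

## 3 Performance Assessment of Noise-Free Procedures

We first record the unrestricted benchmark. Its upper bound is subsampling, and its lower bound is the standard fingerprinting argument (see Dwork et al., 2015).

**Proposition 3.** If $\mathcal H$ is nontrivial and $n\ge Cd/\alpha^2$, then
$$
\frac{1}{3n\log\frac{1+2\alpha}{1-2\alpha}}\le\Delta_n^{\rm all}(\mathcal H,\alpha)\le\frac{Cd}{\alpha^2n}.
$$
The upper bound is achieved by a randomized symmetric procedure, and also by a deterministic nonsymmetric one.

We now state the main theorem.

**Theorem 4 (Dichotomy).** Let $\mathcal H$ be a nontrivial VC class and let $0<\alpha<1/2$. As $n\to\infty$,
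$$
\Delta_n^{\rm plug}(\mathcal H,\alpha)=
\begin{cases}
\Theta(n^{-1})&\text{if }\operatorname{Ldim}(\mathcal H)<\infty,\\
\Theta(n^{-1/2})&\text{if }\operatorname{Ldim}(\mathcal H)=\infty,
\end{cases}
$$
with constants depending only on $\mathcal H$ and $\alpha$.

A security level $1-\eta$ thus requires $\Theta(1/\eta)$ records in the first case and $\Theta(1/\eta^2)$ in the second. On $\mathbb N$, for example, the probability mass function falls in the first case and the cumulative distribution function in the second.

**Remark 5 (Differential privacy).** A class can be released under approximate DP if and only if its Littlestone dimension is finite (Bousquet et al., 2020; Ghazi et al., 2021). No nonconstant plug-in procedure is differentially private. Nevertheless, a plug-in procedure can beat $n^{-1/2}$ exactly when the same task has a private solution.

Theorem 4 follows from Proposition 3 and Theorems 6, 12 and 15 below. All proofs are in the appendices.

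## 4 Order Forces the Square-Root Rate

By (F3), a class of infinite Littlestone dimension contains arbitrarily long linear orders. On a suitable part of such an order, a plug-in procedure must always cut the sample at the same rank. The attacker can then compare this rank with the population quantile of the cut.

**Theorem 6.** If $\operatorname{Ldim}(\mathcal H)=\infty$, then
$$
\liminf_{n\to\infty}\sqrt n\,\Delta_n^{\rm plug}(\mathcal H,\alpha)\ge\sqrt{\frac{1-4\alpha^2}{2\pi}}.
$$

The constant is exact for the simplest task of this kind. Let $\mathcal Z=\mathbb N$. Call $\hat\theta_n\in\mathbb N$ an *$\alpha$-accurate median* if, for every $P$, with probability at least $2/3$,
$$
P(\{z\le\hat\theta_n\})\ge\tfrac12-\alpha
\quad\text{and}\quad
P(\{z<\hat\theta_n\})\le\tfrac12+\alpha.
$$

**Theorem 7 (Median).** For fixed $0<\alpha<1/2$, the infimum of $\sup_P\Delta_n(P,\mathcal A)$ over plug-in $\alpha$-accurate medians is
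$$
(1+o(1))\sqrt{\frac{1-4\alpha^2}{2\pi n}}.
$$
It is asymptotically attained by the order statistic of rank $\lceil(1/2-\alpha)n+n^{2/3}\rceil$.

In comparison, the median of $O(\alpha^{-2})$ randomly chosen records has advantage $O(1/(\alpha^2n))$.

## 5 The Data Can Replace the Noise

### 5.1 Dithering a Count with Its Own Digits

For an integer $k=\sum_{j\ge0}k_j2^j$ written in binary, set
$$
\xi(k)=\sum_{j\ge0}k_j2^{-j-1}\in[0,1).
$$
Randomized rounding compares a smooth function of the data with a uniform random number. We compare it with $\xi(N)$, where $N$ is a count from the same data. Below, Lipschitz continuity refers to $\|\cdot\|_{\mathcal H}$.

**Proposition 8 (Dithering).** Let $A_1,\dots,A_L\subseteq\mathcal Z$ satisfy $\beta\le P(A_i)\le1-\beta$ for some $\beta>0$. Let $w_1,\dots,w_L$ be $\Lambda$-Lipschitz maps from distributions on $\mathcal Z$ to $[0,1]$. Define $B\in\{0,1\}^L$ by
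$$
B_i=1\big\{\xi\big(n\hat P_n(A_i)\big)<w_i(\hat P_n)\big\}.
$$
Then
$$
\Delta(B)\le\frac{CL2^L}{n}\Big(d\Lambda+\sqrt{d/\beta}\Big).
$$

The sets may overlap or coincide, so the numbers $\xi(n\hat P_n(A_i))$ need not be even approximately independent.

**Example 9 (Voting).** Let $N$ be the number of positive votes among $n$, and let $\alpha\le1/4$. Let $w$ rise linearly from $0$ at $1/2-\alpha$ to $1$ at $1/2+\alpha$, and be constant on either side. The rule $1\{\xi(N)<w(N/n)\}$ is deterministic and anonymous. It agrees with the majority whenever $|N/n-1/2|\ge\alpha$.

Its advantage is at most $C/(\alpha n)$ for every vote probability $p$. For $p\in[1/8,7/8]$ this is Proposition 8, and for other $p$ the output is constant outside an event of probability $O(1/n)$. The majority rule itself has advantage of order $n^{-1/2}$ at $p=1/2$.

### 5.2 Classes of Finite Littlestone Dimension

To apply Proposition 8, we need only boundedly many outputs to compete near each distribution.

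**Definition 10 (Cover).** Let $0<\delta\le\varepsilon$. An *$(\varepsilon,\delta,L)$-cover* is a family $(\theta_i,\psi_i)_{i\in I}$, where $\theta_i\in[0,1]^{\mathcal H}$ and $\psi_i$ is a nonnegative $1$-Lipschitz function of a distribution, such that for every distribution $Q$:

1. at most $L$ of the numbers $\psi_i(Q)$ are positive;
2. $\psi_i(Q)>0$ implies $\|\theta_i-Q\|_{\mathcal H}\le\varepsilon$;
3. $\psi_i(Q)\ge\delta$ for some $i$.

**Lemma 11.** If $\operatorname{Ldim}(\mathcal H)<\infty$, then for every $\varepsilon\in(0,1)$ there is an $(\varepsilon,\delta,L)$-cover for some $\delta>0$ and $L<\infty$. If $|\mathcal H|=K$, one can take $\delta=\varepsilon/4$ and $L=2^K$.

Fix such a cover with $\varepsilon=\alpha/6$, and order $I$ linearly. Call $i$ *balanced* if $2\varepsilon\le\theta_i(A_i)\le1-2\varepsilon$ for some $A_i\in\mathcal H$, and fix such an $A_i$. Put $w_i=\min\{1,(2\psi_i/\delta-1)_+\}$.

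The procedure outputs $\theta_i$ for the first balanced $i$ such that
$$
\xi\big(n\hat P_n(A_i)\big)<w_i(\hat P_n).\tag{2}
$$
At most $L$ indices satisfy (2). If none does, it outputs $h\mapsto1\{\hat P_n(h)>1/2\}$. Each candidate carries its own count, so no data-dependent choice of a source of digits is needed.

**Theorem 12.** Suppose that $\operatorname{Ldim}(\mathcal H)<\infty$.

1. This procedure satisfies $\|\hat\theta_n-\hat P_n\|_{\mathcal H}\le\alpha/2$ on every dataset, and $\sup_P\Delta_n(P,\mathcal A)\le C_{\mathcal H,\alpha}/n$.
2. If $|\mathcal H|=K$, one can take $C_{\mathcal H,\alpha}=C_K/\alpha$.
3. There is a single map $G$, independent of $n$, with the same error bound and with worst-case advantage at most $n^{-1+o(1)}$.

By (F1), these procedures are $\alpha$-accurate once $n\ge Cd/\alpha^2$. For $\alpha\le1/4$, the second point matches Proposition 3 in both $\alpha$ and $n$. The third point covers the convention of Aubinais et al. (2023) that one map $G$ serves all sample sizes. Under that convention too, $o(n^{-1/2})$ is achievable if and only if the Littlestone dimension is finite.

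**Example 13 (Means and classifiers).** The mean of a map $f:\mathcal Z\to[0,1]^q$ is determined up to $1/m$ by the probabilities of the $qm$ sets $\{f_j\ge i/m\}$. It can therefore be released to any fixed accuracy by a plug-in procedure with advantage $O(1/n)$. Likewise, for classifiers of finite Littlestone dimension, one can release all their risks and select a near-minimizer. This gives a proper agnostic plug-in learner with advantage $O(1/n)$.

### 5.3 General VC Classes

It remains to show that $n^{-1/2}$ is always achievable. We prove that either a few order statistics summarize the sample, or the sample contains enough entropy to select a subsample.

Identify $\mathcal Z$ with a subset of $\mathbb N$, and sort the sample as $z_{(1)}\le\dots\le z_{(n)}$. Its *pattern* is the set of binary words
$$
\tau=\big\{(1\{z_{(i)}\in h\})_{i\le n}:h\in\mathcal H\big\}.
$$
Given integers $t<s\le n$, put $b=\lfloor n/s\rfloor$ and divide the first $sb$ positions into $s$ consecutive blocks of length $b$. A pattern is *regular* if each of its words is constant on all but at most $t$ blocks.

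**Lemma 14.** Let $\Sigma\subseteq\{0,1\}^{2n}$ contain at most $(2n+1)^d$ words. Let $S$ be a uniform $n$-element subset of $[2n]$, and let $\Sigma|_S$ be the set of subwords read at the positions in $S$. For every irregular pattern $\tau$,
$$
\mathbb P(\Sigma|_S=\tau)\le(2n+1)^{d+1}b^{-t/8}.
$$

If $\tau$ is regular, our procedure releases the empirical distribution of $z_{(b)},z_{(2b)},\dots,z_{(sb)}$. Otherwise it releases the empirical distribution of the records with ranks $J(\tau)\in[n]^m$, for a fixed map $J$.

**Theorem 15.** There are $m,t,s$, depending only on $d$ and $\alpha$, with the following property. For all large $n$, some map $J$ makes this plug-in procedure $\alpha$-accurate with
$$
\sup_P\Delta_n(P,\mathcal A)\le C_{d,\alpha}\,n^{-1/2}.
$$

## 6 Summary and Discussion

For the release of a VC class, the rate $n^{-1/2}$ is a barrier for noise-free symmetric procedures exactly when the class contains arbitrarily long linear orders. Otherwise the data supply enough randomness to reach the unrestricted rate $1/n$.

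Our results have several limitations. The guarantees concern i.i.d. data and an attacker who knows $P$ but not the other records. The lower bounds concern balanced attacks, and the Ramsey argument uses extremely large domains. The constants in Theorem 12 are large, and the map $J$ in Theorem 15 is not explicit.

Three questions remain open. The first is the dependence of Theorem 7 on the size of a finite domain. The second is whether the factor $n^{o(1)}$ in Theorem 12 can be removed. The third is whether every statistical task solvable under DP has a plug-in solution with advantage $O(1/n)$.

## Appendix A. Proofs of Section 3

**Proof of Proposition 3.** By (F1), the empirical distribution of $m=\lceil Cd/\alpha^2\rceil$ records is $\alpha$-accurate. Use either the first $m$ records or $m$ random ones. An unused record is independent of the output, so the advantage is at most $m/n$.

For the lower bound, choose $h\in\mathcal H$, $x\in h$ and $y\notin h$. Let $P_p=p\delta_x+(1-p)\delta_y$, let $\hat p=\hat P_n(\{x\})$, and let $E=\{\hat\theta_n(h)>1/2\}$. The attack that accepts $x$ on $E$ and $y$ on $E^c$ has advantage $2\mathbb E_p[(\hat p-p)1_E]$. Hence
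$$
\frac{\mathrm d}{\mathrm dp}\mathbb P_p(E)=\frac{n\,\mathbb E_p[(\hat p-p)1_E]}{p(1-p)}\le\frac{n\sup_P\Delta_n(P,\mathcal A)}{2p(1-p)}.
$$
By accuracy and continuity, $\mathbb P_p(E)$ is at most $1/3$ at $p=1/2-\alpha$ and at least $2/3$ at $p=1/2+\alpha$. Integrating between these points gives the result. ∎

## Appendix B. Proofs of Section 4

Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$, with order statistics $V_{(r)}$. Set $V_{(0)}=0$ and $V_{(n+1)}=1$. The Beta distribution of $V_{(r)}$ gives $\mathbb E|V_{(r)}-r/n|^2\le C/n$. Together with asymptotic normality, this yields
$$
\sqrt n\,\mathbb E|V_{(r)}-r/n|\longrightarrow\sqrt{2a(1-a)/\pi}
\qquad\text{if }r/n\to a\in(0,1).\tag{3}
$$

**Proof of Theorem 6.** Fix $n$ and an $\alpha$-accurate plug-in procedure. Take $x_1,\dots,x_K$ and $h_1,\dots,h_K$ as in (F3). For an output $\theta$, let $H_\theta$ be the first $h_j$ with $\theta(h_j)\ge1/2$, or $h_K$ if there is none.

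Every $n$-element subset of $\{x_1,\dots,x_K\}$ determines an output $\theta$. Color the subset by the number of its elements in $H_\theta$. There are at most $n+1$ colors. By Ramsey's theorem, if $K$ is large enough, some set of $u=n^3$ points has all its $n$-element subsets of one color $r$. Let $P$ be uniform on this set.

Realize $z_i$ as the $\lceil uV_i\rceil$-th point of the set, and put $F=P(H_{\hat\theta_n})$. Then $z_i\in H_{\hat\theta_n}$ if and only if $V_i\le F$. With probability at least $1-1/n$ the records are distinct, and in that case
$$
\hat P_n(H_{\hat\theta_n})=r/n,\qquad V_{(r)}\le F\le V_{(r+1)}.
$$
Therefore $\mathbb E|F-V_{(r)}|\le2/n$.

When $\|\hat\theta_n-P\|_{\mathcal H}\le\alpha$, we have $|F-1/2|\le\alpha+1/u$, because $P(h_j)$ increases from $0$ to $1$ in steps of at most $1/u$. This event has probability at least $2/3$, while $\mathbb E|F-r/n|\le Cn^{-1/2}$. It follows that
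$$
|r/n-1/2|\le\alpha+Cn^{-1/2}.\tag{4}
$$

Consider the attack that accepts the points of $H_\theta$ if $P(H_\theta)\le r/n$, and the points outside $H_\theta$ otherwise. When the records are distinct, the integrand in (1) equals $|F-r/n|$. It is always at least $-1$. Thus
$$
\Delta_n(P,\mathcal A)\ge\mathbb E|F-r/n|-\frac2n\ge\mathbb E|V_{(r)}-r/n|-\frac4n.
$$
By (4), every limit point $a$ of $r/n$ satisfies $a(1-a)\ge1/4-\alpha^2$. Applying (3) along subsequences concludes the proof. ∎

**Proof of Theorem 7.** For the lower bound, repeat the preceding proof with $x_i=i$ and $H_\theta=\{z\le\theta\}$. Accuracy again gives $|F-1/2|\le\alpha+1/u$.

For the upper bound, let $r$ be the stated rank. Write $z_i=q_P(V_i)$, where $q_P$ is the quantile function of $P$. Then
$$
P(\{z<z_{(r)}\})\le V_{(r)}\le P(\{z\le z_{(r)}\}).
$$
Since $V_{(r)}\in[1/2-\alpha,1/2+\alpha]$ with probability tending to one, $z_{(r)}$ is accurate for large $n$.

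Given $V_{(r)}=v$, a uniformly chosen $V_i$ has law
$$
\tfrac{r-1}{n}\,\mathrm{Unif}(0,v)+\tfrac1n\delta_v+\tfrac{n-r}{n}\,\mathrm{Unif}(v,1).
$$
This law is within $|v-r/n|+1/n$ of $\mathrm{Unif}(0,1)$ in total variation. Applying $q_P$ to both the output and the test point gives $\Delta(z_{(r)})\le\mathbb E|V_{(r)}-r/n|+1/n$ for every $P$. Now use (3). ∎

## Appendix C. Proofs of Section 5

### C.1 Dithering

The map $\xi$ sends the $2^j$ residue classes modulo $2^j$ into distinct dyadic intervals of length $2^{-j}$. This has the following consequence.

**(D)** For integers $a,e$, a real $t$ and $j\ge0$, the function $k\mapsto1\{\xi(a+ek)<t\}$, defined where $a+ek\ge0$, is constant on all but at most one residue class modulo $2^j$.

Indeed, this is clear if $e=0$. If $e$ is $2^v$ times an odd number, distinct classes modulo $2^j$ are sent into distinct classes modulo $2^{j+v}$. At most one of the corresponding intervals contains $t$.

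We need two lemmas on a variable $X\sim\mathrm{Bin}(M,q)$ with mean $\mu$ and variance $\sigma^2$.

**Lemma 16.** Suppose $\sigma\ge1$, and let $\mathcal R$ be a residue class modulo $R$. Then:

1. $\mathbb P(X=k)\le C\sigma^{-1}e^{-c|k-\mu|/\sigma}$ for every $k$;
2. $|\mathbb E[(X-\mu)1\{X\in\mathcal R\}]|\le R/\sigma$;
3. $\mathbb E[|X-\mu|1\{X\in\mathcal R\}]\le C$ if $R\ge\sigma$.

*Proof.* Split $X$ into two independent binomial variables with variances at least $\sigma^2/3$. Each has atoms of size at most $C/\sigma$. If $X=k$, one of them deviates from its mean by at least $|k-\mu|/2$, and the other then takes a prescribed value. Bernstein's inequality gives the first point. Summing it over $\mathcal R$ gives the third.

For the second point, put $x=|\sin(\omega/2)|$. For $x>0$,
$$
\big|\mathbb E[(X-\mu)e^{\mathrm i\omega X}]\big|
=2\sigma^2x\big(1-4q(1-q)x^2\big)^{(M-1)/2}
\le2\sigma^2xe^{-\sigma^2x^2}\le\frac1{\sigma x^2}.
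$$
Expand the indicator of $\mathcal R$ in the characters with $\omega=2\pi j/R$. The term $j=0$ vanishes, and the others contribute at most
$$
\frac1{R\sigma}\sum_{j=1}^{R-1}\frac1{\sin^2(\pi j/R)}=\frac{R^2-1}{3R\sigma}.\qquad∎
$$

**Lemma 17.** Let $\mathcal R$ be the part of a residue class modulo $R$ lying in $\{0,\dots,M\}$. Call its intersections with the classes modulo $2^jR$ the *cells of level $j$*. Let $F$ be a function on $\mathcal R$ that, at each level, is constant on all but at most $L\ge1$ cells. Then
$$
\sum_y\big|\mathbb E[(X-\mu)1\{X\in\mathcal R,\ F(X)=y\}]\big|\le CL.
$$

*Proof.* If $\sigma<1$, the sum is at most $\mathbb E|X-\mu|\le1$. Otherwise let $j_*\ge0$ be the least integer with $2^{j_*}R\ge\sigma$. Starting from $\mathcal R$, split every cell of level less than $j_*$ on which $F$ is not constant.

The resulting partition has at most $2L$ cells per level, and $F$ is constant on those of level $j<j_*$. By Lemma 16, each of these contributes at most $2^jR/\sigma$, for a total of at most $4L$. Each cell of level $j_*$ contributes at most $C$. ∎

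**Proof of Proposition 8.** Put $t_i=w_i(P)$ and $B_i^0=1\{\xi(n\hat P_n(A_i))<t_i\}$.

*Step 1: fixed thresholds.* Let $a$ range over the atoms of positive probability of the partition generated by $A_1,\dots,A_L$. Write $p_a=P(a)$ and $N_a=n\hat P_n(a)$. Since $B^0$ is a function of these counts, conditioning on them in (1) gives
$$
\Delta(B^0)\le\frac1n\sum_a\sum_y\big|\mathbb E[(N_a-np_a)1\{B^0=y\}]\big|.
$$
Moreover,
$$
N_a-np_a=\sum_{a'\ne a}(p_{a'}N_a-p_aN_{a'}).
$$
Fix $a\ne a'$ and condition on the counts of all other atoms. Then $X=N_a$ is binomial, and the term indexed by $a'$ equals $(p_a+p_{a'})(X-\mu)$. Each count $n\hat P_n(A_i)$ has the form $c_i+e_iX$, with $e_i\in\{-1,0,1\}$.

By (D), Lemma 17 applies to $B^0$ with $R=1$. Since $\sum_{a\ne a'}(p_a+p_{a'})\le2^{L+1}$, we obtain $\Delta(B^0)\le CL2^L/n$.

*Step 2: data-dependent thresholds.* Fix an attack $\phi$, and put $D_y=n(\hat P_n-P)\phi(y,\cdot)$ for $y\in\{0,1\}^L$. Its advantages against $B$ and $B^0$ differ by at most
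$$
\frac1n\sum_y\sum_i\mathbb E\big[|D_y|1\{B_i\ne B_i^0\}\big].
$$
It suffices to bound each expectation by $C(d\Lambda+\sqrt{d/\beta})$.

Fix $y$ and $i$. Let $N=n\hat P_n(A_i)$, with mean $\mu$ and variance $\sigma^2\ge n\beta/2$. If $\sigma<1$, then $\mathbb E|D_y|\le\sqrt n\le\sqrt{2/\beta}$. Assume now that $\sigma\ge1$, and set
$$
W=|D_y|+n\|\hat P_n-P\|_{\mathcal H}.
$$
If $B_i\ne B_i^0$, then $|\xi(N)-t_i|\le\Lambda W/n$.

Given $N=k$, the sample consists of $k$ independent draws from $P'=P(\cdot\mid A_i)$ and $n-k$ from $P''=P(\cdot\mid A_i^c)$. With $\hat P'$ and $\hat P''$ their empirical distributions,
$$
n(\hat P_n-P)=k(\hat P'-P')+(n-k)(\hat P''-P'')+(k-\mu)(P'-P'').
$$
Hence (F1) and Hoeffding's inequality give
$$
\mathbb E[W^3\mid N=k]^{1/3}\le C\sqrt{dn}+2|k-\mu|.
$$

Let $R$ be the power of two in $[\sigma,2\sigma)$. For $j\in\mathbb Z$, let $I_j$ be the set of possible values of $N$ in $[\mu+jR,\mu+(j+1)R)$. On $I_j$, the last bound is at most $v_j=C(1+|j|)\sqrt{dn}$, and Lemma 16 gives $\mathbb P(N=k)\le C\sigma^{-1}e^{-c|j|}$.

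Put $\eta_j=\Lambda v_j/n$. Since $W1\{W\ge x\}\le\min(W,W^3/x^2)$, for $k\in I_j$ we have
$$
\mathbb E\big[W1\{B_i\ne B_i^0\}\mid N=k\big]\le v_j\min\Big(1,\frac{\eta_j^2}{|\xi(k)-t_i|^2}\Big).
$$
The points $\xi(k)$, $k\in I_j$, lie in distinct dyadic intervals of length $1/R$. Comparison with an integral gives
$$
\sum_{k\in I_j}\min\Big(1,\frac{\eta_j^2}{|\xi(k)-t_i|^2}\Big)\le C(1+R\eta_j).\tag{5}
$$
The required expectation is therefore at most
$$
C\sum_j\frac{v_j}{\sigma}e^{-c|j|}\Big(1+\frac{\sigma\Lambda v_j}{n}\Big)
\le C\Big(\frac{\sqrt{dn}}{\sigma}+d\Lambda\Big)
\le C\Big(\sqrt{d/\beta}+d\Lambda\Big).\qquad∎
$$

### C.2 Classes of Finite Littlestone Dimension

**Proof of Lemma 11.** If $|\mathcal H|=K$, put $m=\lceil1/\varepsilon\rceil$. The points $\theta\in\{0,1/m,\dots,1\}^{\mathcal H}$, with $\psi_\theta(Q)=(1/m-\|\theta-Q\|_{\mathcal H})_+$, form the required cover.

In general, use (F1) to choose $m$ such that every distribution is within $\varepsilon/2$ of the empirical distribution of some $m$ points. Put $\mathcal X=\mathcal H\times[m]$. Let $\mathcal F$ consist of the functions $(h,j)\mapsto1\{u_j\in h\}$ on $\mathcal X$, for $u\in\mathcal Z^m$. By (F2) and (F3), running one online learner of the dual class for each $j$ shows that $D=\operatorname{Ldim}(\mathcal F)$ is finite.

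For an arbitrary $f\in\{0,1\}^{\mathcal X}$ and for $\mathcal V\subseteq\mathcal F$, write
$$
\theta_f(h)=\frac1m\sum_{j=1}^mf(h,j),\qquad
\mathcal V[f,T]=\{g\in\mathcal V:g=f\text{ on }T\}.
$$
Let $k_r=m(D+1)^{D+1-r}$ for $0\le r\le D+1$. Call $f$ *$r$-robust in $\mathcal V$* if $\operatorname{Ldim}\mathcal V[f,T]\ge r$ for every $T\subseteq\mathcal X$ with $|T|\le k_r$.

*Claim.* Let $r\le D$. If no function is $(r+1)$-robust in $\mathcal V$, then at most $2^{Dk_{r+1}}$ functions are $r$-robust in $\mathcal V$.

To prove this, build a tree of subclasses with root $\mathcal V$. A node $\mathcal V'$ of dimension at most $r$ is a leaf. At any other node, let $g(x)$ be a label that maximizes the dimension of the restriction of $\mathcal V'$ at $x$. Since $g$ is not $(r+1)$-robust, some $T$ with $|T|\le k_{r+1}$ satisfies $\operatorname{Ldim}\mathcal V'[g,T]\le r$. Branch on all labelings of $T$.

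The child that agrees with $g$ has smaller dimension than $\mathcal V'$, and by (F2) so do all the others. The tree thus has depth at most $D$ and at most $2^{Dk_{r+1}}$ leaves.

An $r$-robust $f$ follows a branch to a leaf $\mathcal V'=\mathcal V[f,T]$, with $|T|\le Dk_{r+1}\le k_r-1$. For every $x$,
$$
\operatorname{Ldim}\mathcal V'[f,\{x\}]\ge r\ge\operatorname{Ldim}\mathcal V'.
$$
By (F2), the leaf determines $f(x)$. This proves the claim.

Now define
$$
\mathcal V_s(Q)=\{g\in\mathcal F:\|\theta_g-Q\|_{\mathcal H}\le s\},
$$
$$
s_{r,f}(Q)=\min\big(\varepsilon,\ \inf\{s\ge0:f\text{ is }r\text{-robust in }\mathcal V_s(Q)\}\big),
\qquad s_r=\inf_fs_{r,f}.
$$
These functions are $1$-Lipschitz, because $\mathcal V_s(Q)\subseteq\mathcal V_{s+\|Q-Q'\|_{\mathcal H}}(Q')$ and robustness passes to larger classes. Also $s_{D+1}=\varepsilon$. Every member of a class is $0$-robust in it, so $s_0\le\varepsilon/2$.

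Index the cover by the pairs $(r,f)$ with $0\le r\le D$, using the point $\theta_f$ and the function
$$
\psi_{r,f}=\tfrac12(s_{r+1}-s_{r,f})_+.
$$
We check the three conditions.

1. Fix $r$ and any finite set of functions $f$ with $\psi_{r,f}(Q)>0$. They are all $r$-robust in $\mathcal V_s(Q)$ for some $s<s_{r+1}(Q)$. No function is $(r+1)$-robust in that class. The claim therefore allows $L=(D+1)2^{Dk_1}$.
2. If $\psi_{r,f}(Q)>0$, then for each $h$ some $g\in\mathcal V_\varepsilon(Q)$ agrees with $f$ on $\{h\}\times[m]$. Hence $|\theta_f(h)-Q(h)|\le\varepsilon$.
3. Some $r$ satisfies $s_{r+1}(Q)-s_r(Q)\ge\varepsilon/(2D+2)$. Choosing $f$ close to the infimum gives $\psi_{r,f}(Q)\ge\delta$, with $\delta=\varepsilon/(8D+8)$. ∎

**Proof of Theorem 12.** *First point.* If (2) holds, then $\psi_i(\hat P_n)>0$, so $\theta_i$ is within $\varepsilon$ of $\hat P_n$. Suppose that no balanced index satisfies (2). Some $i$ has $\psi_i(\hat P_n)\ge\delta$, and thus $w_i(\hat P_n)=1$. This index cannot be balanced, so every $\hat P_n(h)$ is within $3\varepsilon$ of $\{0,1\}$. In both cases the error is at most $3\varepsilon=\alpha/2$.

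Fix $P$. Let $I_P$ be the set of balanced indices with $\psi_i(P)>0$. It has at most $L$ elements, and $\varepsilon\le P(A_i)\le1-\varepsilon$ for each of them. Let $B$ record the outcomes of (2) for $i\in I_P$, and let
$$
E=\{\|\hat P_n-P\|_{\mathcal H}>\delta/2\}.
$$
Outside $E$, an index satisfying (2) has $\psi_i(\hat P_n)>\delta/2$, so it belongs to $I_P$. If there is no such index, the output equals $h\mapsto1\{P(h)>1/2\}$, since $3\varepsilon+\delta/2<1/2$.

Thus, outside $E$, the output coincides with a fixed function of $B$. By (1), Proposition 8 and (F1),
$$
\Delta_n(P,\mathcal A)\le\Delta(B)+2\mathbb P(E)
\le\frac{CL2^L}{n}\Big(\frac d\delta+\sqrt{\frac d\varepsilon}\Big)+\frac{Cd}{n\delta^2}.\tag{6}
$$

*Second point.* Take $L=2^K$ and $\delta=\varepsilon/4$. The first term in (6) is at most $C_K/(\alpha n)$.

Both $B$ and the output depend only on the counts of the atoms $a$ generated by $\mathcal H$. We may therefore replace an attack by its $P$-average on each atom. The term $2\mathbb P(E)$ can then be replaced by $\mathbb E[Z1_E]$, where $Z=\sum_a|\hat P_n(a)-P(a)|$. Since $Z>\delta/2$ on $E$,
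$$
\mathbb E[Z1_E]\le\frac{2\,\mathbb EZ^2}{\delta}\le\frac{2^{K+1}}{n\delta}.
$$

*Third point.* In (2), replace $N=n\hat P_n(A_i)$ by $N/\gcd(N,n)$, the numerator of $\hat P_n(A_i)$ in lowest terms. The resulting map does not depend on $n$. The argument above is unchanged apart from its use of Proposition 8. We show that this proposition loses at most a factor $\kappa(n)^{2L}$, where $\kappa(n)=n^{o(1)}$ is the number of divisors of $n$.

In Step 1, let $\mu_{\rm M}$ be the Möbius function. For each $g\mid n$,
$$
1\{\gcd(N,n)=g\}=\sum_{l\mid n/g}\mu_{\rm M}(l)\,1\{gl\mid N\}.
$$
Apply this to each count $c_i+e_iX$. It expresses $1\{B^0=y\}$ as a signed sum of at most $\kappa(n)^{2L}$ terms $1\{X\in\mathcal R,\ F(X)=y\}$, where
$$
\mathcal R=\{k:g_il_i\mid c_i+e_ik\text{ for all }i\},\qquad
F_i(k)=1\big\{\xi\big((c_i+e_ik)/g_i\big)<t_i\big\}.
$$
The set $\mathcal R$ is empty or is a progression $k=r+Rk'$. Along it, each $(c_i+e_ik)/g_i$ is affine in $k'$ with integer coefficients. Hence (D) and Lemma 17 apply to every term.

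In Step 2, only (5) changes. Split its sum according to $g=\gcd(k,n)$. For each $g$, the values $k/g$ are distinct and lie among $R$ consecutive integers. So (5) holds with an extra factor $\kappa(n)$. ∎

### C.3 General VC Classes

**Proof of Lemma 14.** Choose a word $w\in\tau$ that is nonconstant on at least $t+1$ blocks. Let $S'$ keep each position of $[2n]$ independently with probability $1/2$. We have $\mathbb P(|S'|=n)\ge1/(2n+1)$. By a union bound over $\Sigma$, it is enough to show that $\mathbb P(v|_{S'}=w)\le b^{-t/8}$ for every fixed word $v$.

We begin with one run. For any fixed word and letter $a$, the probability that the kept letters begin with exactly $\rho$ copies of $a$, followed by $1-a$, is at most
$$
\max_{M\ge\rho}\mathbb P(\mathrm{Bin}(M,1/2)=\rho)\le(1+\rho)^{-1/2}.\tag{7}
$$
Indeed, given which copies of $1-a$ are kept, the number of kept copies of $a$ before the first of them is binomial. The inequality in (7) follows from $\binom M{\lfloor M/2\rfloor}2^{-M}\le(M+1)^{-1/2}$.

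Let $\rho_1,\dots,\rho_k$ be the lengths of the runs of $w$, omitting the last. Let $E_j$ be the event that the kept word agrees with $w$ on run $j$ and on the letter following it. Reveal $S'$ from left to right, and stop when $\rho_1+\dots+\rho_{j-1}$ letters have been kept. At that time $E_1,\dots,E_{j-2}$ are determined, and (7) bounds the conditional probability of $E_j$.

Multiply these bounds over odd $j$, and separately over even $j$. The geometric mean of the two results gives
$$
\mathbb P(v|_{S'}=w)\le\prod_{j=1}^k(1+\rho_j)^{-1/4}.
$$

Choose the end of one of these $k$ runs in the second, fourth, sixth, and subsequent even-numbered nonconstant blocks. This gives at least $t/2$ disjoint groups of runs, each of total length at least $b$. Within a group, $\prod(1+\rho_j)\ge\sum\rho_j\ge b$. The lemma follows. ∎

**Proof of Theorem 15.** By (F1), choose $m$ such that $m$ independent draws from any distribution approximate it within $\alpha/2$ with probability at least $0.9$. Set
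$$
t=8(2m+2d+7),\qquad s=\lceil4t/\alpha\rceil.
$$

*Step 1: a randomized version.* Replace $J(\tau)$ by an independent uniform element of $[n]^m$. For a regular pattern, the output is within $t/s+s/n$ of $\hat P_n$. For an irregular one, it is within $\alpha/2$ of $\hat P_n$ with conditional probability at least $0.9$. For large $n$, this version is therefore within $\alpha$ of $P$ with probability at least $0.8$.

Let $Y_1$ be the $s$ order statistics and $Y_2$ the $m$ random records. By (1), the advantage is at most
$$
\sum_{l=1}^2\ \sup_{0\le\phi\le1}\mathbb E\big|(\hat P_n-P)\phi(Y_l,\cdot)\big|.
$$
For $Y_2$, we may draw the indices from the unsorted sample. Given these indices and their records, the other records are i.i.d. This term is thus at most $m/n+n^{-1/2}$.

For $Y_1$, write $z_i=q_P(V_i)$ as in Appendix B, and condition on $V_{(b)},\dots,V_{(sb)}$. These points cut $(0,1)$ into $s+1$ gaps. Gap $j$ has length $\ell_j$ and contains a fixed number $n_j$ of independent uniform points. The conditional variance of $(\hat P_n-P)\phi(Y_1,\cdot)$ is at most $1/n$. Its conditional mean has absolute value at most
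$$
\frac sn+\sum_j\Big|\frac{n_j}{n}-\ell_j\Big|.
$$
Each $\ell_j$ is a Beta variable with mean $(n_j+1)/(n+1)$ and variance at most $1/n$. The randomized version therefore has advantage at most $C_{d,\alpha}n^{-1/2}$.

*Step 2: fixing the ranks.* Generate the sample by drawing $2n$ points from $P$, sorting them, and keeping those at a uniform set of positions $S=\{S_1<\dots<S_n\}$. The test member is at position $S_I$, with $I$ uniform on $[n]$. If $\Sigma$ is the pattern of the $2n$ points, then $\tau=\Sigma|_S$. By (F1), $\Sigma$ has at most $(2n+1)^d$ words. It therefore ranges over a family of size at most $\exp((2n+1)^{d+1})$ that does not depend on $P$.

Choose the values $J(\tau)$ independently and uniformly in $[n]^m$. For fixed $\Sigma$ and $x\in[2n]^{m+1}$, consider
$$
\pi_J(\Sigma,x)=\mathbb P_{S,I}\big(\tau\text{ is irregular},\ (S_I,S_{J(\tau)})=x\big).
$$
As a function of $J$, this is a sum of independent variables, one for each irregular $\tau$. The variable indexed by $\tau$ lies between $0$ and $p_\tau=\mathbb P(\Sigma|_S=\tau)$. By Lemma 14,
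$$
\sum_{\tau\text{ irregular}}p_\tau^2\le p_*:=(2n+1)^{d+1}b^{-t/8}.
$$
The mean of $\pi_J(\Sigma,x)$ is the corresponding probability for the randomized version. By Hoeffding's inequality, a deviation larger than $\eta=(2n)^{-m-2}$ has probability at most
$$
2\exp(-2\eta^2/p_*)\le2\exp(-c_{d,\alpha}n^{d+2}).
$$
For large $n$, a union bound gives one map $J$ for which no such deviation occurs, for any $\Sigma$ or $x$.

Fix this $J$, sum over $x$, and average over the $2n$ points. For every $P$, the expectation of any $[0,1]$-valued function of the output and of $U$ differs by at most $1/(2n)$ from its value in Step 1. The probability of accuracy thus changes by at most $1/(2n)$, and the advantage by at most $1/n$. ∎
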